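# The size of matrix formulas for counting medium-sized subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maugis, Olhede and Wolfe count rooted subgraphs of order at most 6, and cycles of length at most 9, by matrix formulas. These cost $O(n^2)$ on graphs with $n$ vertices and $O(n)$ edges and paths of length 2. We ask how sparse the matrices in such formulas can be. We allow operator products, Kronecker products and arbitrary entry-wise functions, with every product formed in full and no access to a vertex order. We measure the largest number of non-zero entries in an intermediate result. On these graphs the optimum is $\Theta(n^{10/7})$ for counting 9-cycles. It is $\Theta(n^{\lceil 2k/3\rceil/3})$ for counting all vertex- or edge-rooted subgraphs of order $k$, for every $k\ge4$ other than 6. At order 6 this expression is false: the exponent lies between $26/19$ and $3/2$. Within this model the lower bounds are unconditional, and they allow cancellation and any number of operations. The upper bound at order 6 gives running time $O(n^{1.78})$ on the same graphs.

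## 1 Introduction

Subgraph counts are among the basic statistics of a network, and many of the fastest ways to obtain them go through matrix multiplication [2–5]. Maugis, Olhede and Wolfe [1] express rooted counts as formulas in the adjacency matrix. For edge-rooted subgraphs of order at most 6, and for cycles of length at most 9, they give formulas in the non-backtracking matrix. They state the cost in terms of the number $m$ of edges and the number $l$ of paths of length 2. It is $O(n^2)$ when $m,l=O(n)$, the regime they associate with real networks.

We study how far better formulas can take this approach. However fast products are computed, evaluating a formula means writing down the non-zero entries of each matrix in it. We call the largest such number the *size* of the formula. Section 2 defines formulas precisely: they use no vertex order and form every product in full. Host graphs have no isolated vertices, and we put
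$$M=\sum_v d(v)^2=2(m+l).$$
Our first result concerns all subgraphs of a given order.

**Theorem 1.** *For $k\ge4$ and $k\ne6$, the optimal size of formulas counting all vertex- or edge-rooted subgraphs of order $k$ is $\Theta(M^{\lceil 2k/3\rceil/3})$. For $k=6$ it is $\Omega(M^{26/19})$ and $O(M^{3/2})$.*

The second concerns the other task treated in [1].

**Theorem 2.** *The optimal size of formulas giving the total number of $k$-cycles, for all $k\le9$, is $\Theta(M^{10/7})$.*

The lower bounds hold on graphs with $m,l=O(n)$. In that regime the optimal exponents of $n$ are as follows.

| Task | order 4 | order 5 | order 6 | order 7 | orders 8, 9 | order 10 | 9-cycles |
|---|---|---|---|---|---|---|---|
| Exponent | $1$ | $4/3$ | in $[26/19,\,3/2]$ | $5/3$ | $2$ | $7/3$ | $10/7$ |

Thus quadratic size reaches order 9 and no further. Our formulas for order 6 run in time $M^{3\omega/4+o(1)}=O(M^{1.78})$, where $\omega<2.372$ is the exponent of matrix multiplication [6]. The parameter $l$ is essential to this gain: in terms of $m$ alone, the size $O(m^2)$ of the formulas in [1] is optimal at order 6 (Theorem 3).

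The closest earlier lower bound is the $\Omega(n^{\lceil 2k/3\rceil})$ bound of Austrin, Kaski and Kubjas [7] for counting $k$-cliques by tensor networks. Their model allows arbitrary constant tensors, but it is multilinear, has no sums of networks, and charges for zero entries. Our lower bound for $k\neq 6$ is the counterpart of theirs, and there the main work is the matching upper bound for all patterns. The exponents $10/7$ and $26/19$ need a different argument. Other lower bounds based on symmetry [8–10] concern numbers of variables or circuit size as a function of $n$.

Upper bounds in terms of $m$ are known for cliques [4], cycle detection [11] and Boolean queries [12]. Cycles of length at most 9 can be counted in time $\tilde O(m^2)$ [13]. Degree moments are used to bound join sizes in [14], and subquadratic counting under the different hypothesis of bounded degeneracy is studied in [15]. We know of no earlier tight bounds for the above tasks in terms of $l$.

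## 2 Matrix formulas

All graphs are simple. Patterns are fixed, and implied constants may depend on them. An *array* is a real function on $V(G)^r$ for some $r\ge0$. It becomes a matrix once its indices are divided into rows and columns, so vectorization does not change it.

**Definition 1 (Formula).** A formula is a finite sequence of arrays. Each is the adjacency matrix $A$, the all-ones vector $\mathbf 1$, a real constant, or is obtained from earlier arrays by one of the following steps.

1. *Product:* $T(x,y,z)=\sum_{y'}P(x,y,y')\,Q(y,y',z)$, where $x,y,y',z$ are disjoint, possibly empty, tuples of indices.
2. *Entry-wise function:* $T(x)=\varphi(T_1(x),\dots,T_j(x))$, for any $\varphi:\mathbb R^j\to\mathbb R$ with $\varphi(0,\dots,0)=0$.
3. *Re-indexing:* permuting indices, copying an index by $T(x,u,u')=P(x,u)\,\mathbb I\{u=u'\}$, or taking a diagonal $T(x,u)=P(x,u,u)$.

The last array is the output.

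**Definition 2 (Size).** The size of a formula on $G$ is the largest number of non-zero entries in any of its arrays.

Operator, entry-wise and Kronecker products are all cases of step 1. So is summing out an index, by taking $Q=\mathbf 1$. Non-zero constants enter step 2 through Kronecker powers of $\mathbf 1$. The constant matrices of [1, Lemma 1] only sum out, copy and reorder indices, so they are covered as well. The non-backtracking matrix has a formula of size $O(M)$, and the formulas that [1] builds from it have size $O(m^2)$.

Our upper bounds use one fixed formula for all graphs. Our lower bounds apply to *families* of formulas, one for each $n$, of any length. They rest on equivariance: an isomorphism between two graphs carries each array evaluated on the first to the same array evaluated on the second.

## 3 Main Results

We now give the full statements and outline the proofs. A rooted count is the array of counts at all vertices, or all directed edges, of $G$. A formula *detects* $F$ if its output is a scalar that is non-zero exactly when $G$ contains $F$. Put
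$$\theta_k^-=\theta_k^+=\max\{1,\lceil 2k/3\rceil/3\}\quad(k\ne6),\qquad \theta_6^-=26/19,\qquad\theta_6^+=3/2.$$

**Theorem 1 (full statement).** *Let $k\ge3$.*

*(a) Let $F$ have order at most $k$, and be unrooted or rooted at a vertex or an edge. Its copies and its induced copies are counted by formulas of size $O(M^{\theta_k^+})$, which can be evaluated in time $M^{\theta_k^+\omega/2+o(1)}$.*

*(b) Let $F$ be any graph of order $k$. Every family of formulas counting the induced copies of $F$ has size $\Omega(M^{\theta_k^-})$ on an infinite sequence of graphs with $m,l=O(n)$.*

Taking $F=K_k$ in (b) gives the same bound for copies that need not be induced.

**Theorem 2 (full statement).** *(a) For $k\le9$, the number of $k$-cycles is given by a formula of size $O(M^{10/7})$.*

*(b) For odd $k\ge5$, every family of formulas detecting $k$-cycles has size $\Omega(M^{2(k+1)/(k+5)})$ on an infinite sequence of graphs with $m,l=O(n)$.*

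For large orders the proof applies to every degree moment $M_p=\sum_v d(v)^p$, including $M_1=2m$.

**Theorem 3.** *Let $p\ge1$ be an integer and $k\ge3(p+1)$. Then Theorem 1 holds with $M_p$ in place of $M$, with both exponents equal to $\lceil 2k/3\rceil/(p+1)$, and with $M_p=O(n)$ in place of $m,l=O(n)$.*

For the upper bounds we separate vertices of high and low degree, as in [3]. We then cut the pattern into pieces that can be listed, or divided into three listable parts as in [2]. The difficulty is that a small connected set of low-degree vertices is expensive to list by itself. We attach such sets to neighbors of high degree, using König's theorem when these neighbors must be shared out.

The lower bounds come from one construction. It combines the parity gadgets of Cai, Fürer and Immerman [8], in the form used in [9, 16], with coordinates shared between pattern vertices, as in the reductions of [17, 18].

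Let $H$ be a clique on at least three vertices or an odd cycle. Fix a finite set of *types*, each with a *support* contained in $V(H)$. Let $I(v)$ be the set of types whose support contains $v$. For an integer $N$ and $t\in\mathbb F_2^{E(H)}$, define $G_t$ as follows.

- Its vertices are the triples $(v,\sigma,\alpha)$. Here $v\in V(H)$ is the *color*, $\sigma$ assigns elements of $\mathbb F_2$ with sum zero to the edges at $v$, and $\alpha$ assigns a *value* in $\{1,\dots,N\}$ to each type in $I(v)$.
- Vertices $(u,\sigma,\alpha)$ and $(v,\sigma',\alpha')$ are adjacent if $uv\in E(H)$, $\sigma(uv)+\sigma'(uv)=t(uv)$, and $\alpha,\alpha'$ agree on $I(u)\cap I(v)$.
- We add a disjoint matching on uncolored vertices, the same for all $t$. Its size is chosen so that $n$ has the order of the degree moment under consideration.

Write $G_e$ when $t$ is the indicator of an edge $e$. The graph $G_0$ contains $H$: take every $\sigma$ zero and every value 1. No $G_e$ contains $H$. Indeed, as $H$ is a clique or an odd cycle, a copy would have exactly one vertex of each color and one edge over each edge of $H$. Adding its adjacency equations would give $0=1$.

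Next let $\mathcal S$ be a family of subsets of $V(H)$ that contains all edges and is closed under taking subsets. For each $S\in\mathcal S$ choose a non-empty connected set $D(S)\subseteq V(H)\setminus S$, and let $E(S)$ be the set of edges with an end in $D(S)$. A *triple* is $(S_1,S_2,S)$ with
$$S_1,S_2\in\mathcal S,\qquad S_1\triangle S_2\subseteq S\subseteq S_1\cup S_2 .$$
It represents the colors in the two factors of a product and in the result. We use three terms.

- The triple is *safe* if $S\in\mathcal S$ and $E(S_1)\cap E(S_2)\cap E(S)\ne\emptyset$. This is modelled on the tangle axiom [19].
- A type is *loose* if its support meets both $S\setminus S_1$ and $S\setminus S_2$ but misses $S_1\cap S_2$.
- The *weight* of the triple is the number of types whose support meets $S$, plus the number of loose types.

**Proposition 1.** *Suppose every triple is safe or has weight at least $w$, and let $N\ge2w$. A formula whose scalar output on $G_0$ differs from its output on every $G_e$ has size at least $(N/2)^w$ on $G_0$ or on some $G_e$.*

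A loose type counts twice because the product cannot make its values in the two factors agree. Other terms of the product might cancel the extra entries this creates. The proof shows that they then cancel the contribution of the unsafe terms altogether.

As an example we treat the 6-clique. Take $H=K_6$, with two types supported on each single vertex and one supported on each edge. A colored vertex carries 7 values and each neighbor carries 6 further ones, so $M=\Theta(N^{7+2\cdot6})=\Theta(N^{19})$. Let $\mathcal S$ consist of the sets with at most four vertices, and let $D(S)$ be the complement of $S$. We use the following fact.

$(*)$ *If each edge of $K_k$ lies inside one of three proper subsets of its vertices, then every vertex lies in at least two of them.*

Indeed, a vertex in only one of the sets has a neighbor outside that set, and the edge to this neighbor is not covered. A vertex in none of them has no covered edge.

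Consider an unsafe triple. If $|S|\ge5$, then $S$ meets the supports of at least 10 vertex types and all 15 edge types. An edge from $S\setminus S_1$ to $S\setminus S_2$ gives a loose type, so the weight is at least 26. If $|S|\le4$, the three sets cover all edges. By $(*)$, the sets $S\setminus S_1$, $S\setminus S_2$ and $S_1\cap S_2$ are then disjoint pairs, and the first two make up $S$. The weight is $8+14+4=26$. Proposition 1 therefore gives size $\Omega(N^{26})=\Omega(M^{26/19})$.

## 4 Conclusion

When $m,l=O(n)$, both tasks of [1] can be carried out with polynomially fewer than $n^2$ entries, and neither can be brought close to linear size. For 9-cycles the exponent is exactly $10/7$. At every order $k\ge5$ other than 6, a worst case is a dense piece on about $n^{1/3}$ vertices. Order 6, the one treated in [1], is the only order at which some other host is polynomially worse.

Three limitations remain. We have not determined the exponent at order 6. Theorem 2(a) bounds size only, and we claim no matching running time. Finally, the lower bounds concern formulas and not arbitrary algorithms. A method that beats them must leave Definition 1, for example by ordering the vertices or by computing only selected entries of a product.

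## 5 Appendix

We use the following notation.

- For a vertex set $C$ of a pattern, $\Gamma(C)$ is its set of outside neighbors, and $\Gamma[C]=C\cup\Gamma(C)$.
- A set is *connected* if it induces a connected subgraph.
- $T_t$ is the array $T$ evaluated on $G_t$, where $t$ is $0$ or an edge of $H$.

### 5.1 Proof of Proposition 1

The graphs have two kinds of symmetry.

**(S1)** Applying one permutation of $\{1,\dots,N\}$ to all values of a given type is an automorphism of every $G_t$.

**(S2)** If $e,f\in E(S)$, there is a color-preserving isomorphism $G_e\to G_f$ that fixes all vertices with no color in $D(S)$.

To see (S2), let $g,g'$ be distinct edges meeting at $v$. Flipping $\sigma(g)$ and $\sigma(g')$ at all vertices of color $v$ is an isomorphism $G_g\to G_{g'}$. Compose such maps along a path through $D(S)$ from $e$ to $f$.

Suppose the formula has size less than $(N/2)^w$ on $G_0$ and on every $G_e$. The *weight of a tuple* of vertices is the number of distinct pairs (type, value) occurring in it. By (S1), a tuple of weight at least $w$ has an orbit of size at least $(N-w)^w\ge(N/2)^w$. Hence
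$$\text{every array vanishes on all tuples of weight at least }w.\tag{1}$$

We prove by induction along the formula that, for every array $T$ and every tuple $x$ with color set $S$:

1. if $S\notin\mathcal S$, then $T_t(x)=0$ for all $t$;
2. if $S\in\mathcal S$, then $T_0(x)=T_e(x)$ for all $e\in E(S)$.

For the output, with $S=\emptyset$, the second claim contradicts the hypothesis.

Both claims hold for constants and for $\mathbf 1$. They hold for $A$ because $\mathcal S$ contains the edges and no edge of $E(S)$ lies inside $S$. Entry-wise functions and re-indexing preserve them. It remains to treat a product
$$T(x,y,z)=\sum_{y'}P(x,y,y')Q(y,y',z).$$

Fix $(x,y,z)$, with color set $S$. By (1) we may assume its weight is less than $w$. For each type $i$ choose a permutation $\pi_i$ that moves the values of type $i$ in $z$ away from those in $x$. This is possible as $N\ge2w$. For a set $J$ of types, let $z^J$ be $z$ with $\pi_i$ applied for all $i\in J$, and put
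$$f_t(J)=T_t(x,y,z^J).$$

Group the terms of the sum by the sequence $\gamma$ of colors of $y'$, with "uncolored" as a possible entry. This gives $f_t=\sum_\gamma f_{t,\gamma}$. Each $\gamma$ determines the color sets $S_1$ of $(x,y,y')$ and $S_2$ of $(y,y',z)$. By the first claim for $P$ and $Q$, we may discard $\gamma$ unless $S_1,S_2\in\mathcal S$. For the remaining $\gamma$, $(S_1,S_2,S)$ is a triple.

*Safe $\gamma$.* Choose $g\in E(S_1)\cap E(S_2)\cap E(S)$. The second claim for $P$ and $Q$ gives $f_{0,\gamma}=f_{g,\gamma}$, term by term. For $e\in E(S)$, the isomorphism $G_g\to G_e$ of (S2) fixes $(x,y,z^J)$ and permutes the tuples $y'$ with color sequence $\gamma$. Thus
$$f_{0,\gamma}=f_{e,\gamma}\qquad\text{for all }e\in E(S).\tag{2}$$

*Unsafe $\gamma$.* Let $J_\gamma$ be the set of loose types. The colors of $y$ and $y'$ lie in $S_1\cap S_2$, so these vertices carry no loose type. Applying (S1) to the factor $Q$ alone gives
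$$f_{t,\gamma}(J\cup J_\gamma)=f_{t,\gamma}(J)\qquad\text{for all }J.\tag{3}$$
Each loose type occurs in both $x$ and $z$. If $J\supseteq J_\gamma$, it therefore takes at least two values in $(x,y,z^J)$. The weight of this tuple is then at least the weight of the triple, which is at least $w$. By (1),
$$f_t(J)=0\qquad\text{for all }J\supseteq J_\gamma.\tag{4}$$

For unsafe $\gamma$ define $(\partial_\gamma f)(J)=f(J)-f(J\cup J_\gamma)$. These linear operators commute and do not depend on $t$. Let $\partial$ be their product. By (4), $\partial f_t=f_t$. By (3), $\partial f_{t,\gamma}=0$ for every unsafe $\gamma$. Therefore
$$T_t(x,y,z)=f_t(\emptyset)=\sum_{\gamma\text{ safe}}(\partial f_{t,\gamma})(\emptyset).$$
If $S\notin\mathcal S$, the sum is empty, which proves the first claim. If $S\in\mathcal S$, then (2) proves the second. ∎

### 5.2 Proof of Theorems 1 and 3

Put $q=p+1$. Theorem 1 concerns $p=2$.

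#### Lower bounds

For $k\le4$, the formula must contain $A$, which has $\Theta(M)$ non-zero entries when $G$ is a cycle.

For $k\ge5$ take $H=K_k$, with one type supported on each single vertex. Then $M_p=\Theta(N^q)$. Put $w=\lceil 2k/3\rceil$. Let $\mathcal S$ consist of the sets with fewer than $w$ vertices, and let $D(S)$ be the complement of $S$. A triple with $|S|\ge w$ has weight at least $w$. Otherwise the three sizes sum to less than $2k$, and the triple is safe by $(*)$. So telling $G_0$ from the $G_e$ needs size $\Omega(M_p^{w/q})$. For $k=6$ and $p=2$ we use the graphs of Section 3 instead.

It remains to show that the induced count of any $F$ of order $k$ differs between $G_0$ and $G_e$. By inclusion–exclusion this count is, up to a non-zero factor, a signed sum of the numbers of embeddings of the supergraphs $F'$ of $F$ on $V(F)$. The complete graph occurs once, and its term differs between $G_0$ and $G_e$.

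For any other $F'$, group the embeddings by the colors they give to $V(F')$. Each such coloring leaves some edge $g$ of $K_k$ unused, so it has the same embeddings in $G_0$ and $G_g$. By (S2) with $S=\emptyset$, it has equally many in $G_g$ and $G_e$. Hence all other terms agree.

#### Upper bounds: lists and plans

By Möbius inversion, rooted counts of copies and of induced copies are fixed linear combinations of rooted homomorphism counts of graphs of no larger order; see [5]. Homomorphism counts multiply over components. Vertex-rooted and total counts follow from edge-rooted ones by summation. It is therefore enough to solve the following problem.

> **Weighted problem.** $F$ is connected and has a root edge. Each edge $f$ carries a weight matrix $A_f$ that vanishes wherever $A$ does. For each image of the root edge, compute the sum of $\prod_f A_f$ over the homomorphisms $F\to G$ with that image.

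If a vertex, or the two ends of an edge, separate $F$, then we can solve the side not containing the root and multiply the result into a weight on the other side. We call this *absorbing* that side.

Fix $\mu\ge q$ and put $\Delta=M_p^{1/\mu}$. A vertex of $G$ is *heavy* if its degree exceeds $\Delta$, and *light* otherwise. The two indicator vectors are entry-wise functions of $A\mathbf 1$ and $M_p\mathbf 1$. We sum over all labelings of $V(F)$ as heavy or light, restricting the weights accordingly. From now on the labeling is fixed, and $U$ is the set of heavy vertices of $F$. The components of $F-U$ are the *light components*.

A *list* for $S\subseteq V(F)$ is a $0/1$ array on $V(G)^S$ that equals 1 on the restriction of every label-respecting homomorphism. We say that $S$ *costs at most* $s$ if a formula of size $O(\Delta^{\max(s,\mu)})$ produces a list for $S$ with $O(\Delta^s)$ non-zero entries.

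**Lemma 1.**

1. *A connected set of $j\le q$ vertices costs at most $\mu$. If it contains a heavy vertex, it costs at most $\mu-q+j$.*
2. *Adding a vertex that has a light neighbor in the set raises the cost by at most 1.*
3. *The cost of a disjoint union is at most the sum of the costs.*

*Proof.* For the first part, multiply the label indicators and copies of $A$ along a spanning tree. Sidorenko's inequality [20] states that a tree on $j$ vertices has at most $\sum_v d(v)^{j-1}$ homomorphisms to $G$; for $j\le3$ this is immediate. For $j\le q$ this number is at most $M_p=\Delta^\mu$. If the tree has a heavy vertex, attach $q-j$ new leaves to it. Each listed map extends in at least $\Delta^{q-j}$ ways, and there are at most $\Delta^\mu$ extensions in total.

For the second part, a light vertex has at most $\Delta$ neighbors. For the third, take a Kronecker product. ∎

Recall that a *tree decomposition* of $F$ is a tree of vertex sets, called bags, such that each edge lies in a bag and the bags containing any given vertex form a subtree.

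**Definition 3 (Plan).** Let $w\ge\mu$. A plan of width $w$ is a tree decomposition of $F$ in which every bag is of one of two kinds.

- A *flat* bag costs at most $w$.
- A *split* bag is a union of three parts $X_1,X_2,X_3$, any two of which meet in the same set $W$. The parts cost at most $w$, with lists $L_1,L_2,L_3$. For $i\ne j$, the product $L_iL_j$, indexed by $X_i\cup X_j$, has $O(\Delta^w)$ non-zero entries. Each neighboring bag meets the bag inside some $X_i\cup X_j$.

**Lemma 2.** *A plan of width $w$ gives a formula of size $O(\Delta^w)$ for the labeled weighted problem. It can be evaluated in time $\Delta^{w\omega/2+o(1)}$.*

*Proof.* Assign each edge to a bag containing it, and root the tree at the bag of the root edge. Work upwards, with each bag passing to its parent an array indexed by their common vertices. The root bag outputs an array indexed by the root edge.

At a flat bag, multiply its list by its weights and its incoming arrays, and sum out the indices not passed on.

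At a split bag, number the parts so that the indices passed on lie in $X_1\cup X_3$. Each weight and each incoming array is indexed within some $X_i\cup X_j$. Multiply it into the corresponding $L_iL_j$, and call the three results $P_{12},P_{23},P_{13}$. The product
$$\sum_{X_2\setminus W}P_{12}P_{23}\tag{5}$$
vanishes wherever $L_1L_3$ does, so it has $O(\Delta^w)$ non-zero entries. Multiply it by $P_{13}$ and sum out the indices not passed on.

The output sums the product of all weights and lists over all maps with the given root image. The lists equal 1 wherever the product of the weights is non-zero, so the output is correct.

Every step except (5) takes time $\Delta^{w+o(1)}$ by sorting. For a fixed value of the indices in $W$, let $x_i$ be the number of non-zero entries of $L_i$. Then (5) is a matrix product of dimensions $x_1,x_2,x_3$. Cutting it into square blocks of side $\min_i x_i$ computes it in $O\big((x_1x_2+x_2x_3+x_1x_3)^{\omega/2+\varepsilon}\big)$ operations, for any $\varepsilon>0$. The bracketed quantities sum to $O(\Delta^w)$ over all values of $W$, and $\omega/2\ge1$. ∎

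#### Upper bounds: large orders

**Lemma 3.** *Let $\mu=q$, and let $a\ge b\ge c\ge1$ be integers with $a+b\ge q$. Let $F$ be connected, of order at most $a+b+c$. If $|U|>a+b$ or $c\ge q$, then $F$ has a plan of width $a+b$.*

*Proof.* By Lemma 1, a heavy vertex costs at most 1. A connected light set $C$ costs at most $\max(q,|C|)$. Together with one heavy neighbor it costs at most $|C|+1$: start from the edge to that neighbor and grow inside $C$.

*Case $|U|>a+b$.* There are $\lambda\le c-1$ light vertices. Apply König's theorem to the bipartite adjacency graph between $U$ and the light components. It gives a set $U_0\subseteq U$ with $|U_0|\le\lambda$ and a family $\mathcal C$ of light components such that:

- the members $C$ of $\mathcal C$ have distinct neighbors $h_C\in U\setminus U_0$;
- every other light component has all its neighbors in $U_0$.

Divide the $j$ members of $\mathcal C$ into two groups of at most $\lceil j/2\rceil$ members each. A group with $g$ members, together with its vertices $h_C$, has at most $\lambda-(j-g)+g\le\lambda+1\le c$ vertices. Put one group with its $h_C$ in $Y$, the other in $Z$, and $U_0$ in $X$. Distribute the remaining heavy vertices so that $|X|\le a$, $|Y|\le b$ and $|Z|\le c$.

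Each of $X,Y,Z$ costs at most its size, so they form a split bag with $W=\emptyset$. For each light component $C\notin\mathcal C$, attach the bag $\Gamma[C]$. It meets the split bag inside $X$, and it is flat because it costs at most $|C|+|U_0|\le2\lambda\le a+b$.

*Case $|U|\le a+b$ and $c\ge q$.* Start from the flat bag $U$, and build one branch for each light component $C$. If $U\ne\emptyset$, fix a heavy neighbor $h$ of $C$. In that case the set $D$ below, when non-empty, is chosen to contain a neighbor of $h$.

- If $|U|\le a$, choose a connected $D\subseteq C$ with $\min(|C|,a-|U|)$ vertices, and attach the bag $X=U\cup D$. For each component $C'$ of $C-D$, choose a connected $Y\subseteq C'$ with $\min(|C'|,b)$ vertices, and attach $X\cup Y$ to $X$.
- If $|U|>a$, choose $X\subseteq U\setminus\{h\}$ with $a$ vertices and a connected $D\subseteq C$ with $\min(|C|,a+b-|U|)$ vertices. Put $Y=(U\setminus X)\cup D$ and $C'=C$, and attach $X\cup Y$.

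In both cases $X$ costs at most $a$ and $Y$ at most $b$, so these bags are flat. If $C'-Y$ has a component $Z$, then $|X|=a$ and $|Y|=b$. Hence $|Z|\le c$, and $Z$ costs at most $\max(q,|Z|)\le c$. Also $\Gamma(Z)\subseteq X\cup Y$. For each such $Z$, attach to $X\cup Y$ the split bag with parts $X,Y,Z$. ∎

For $k\ge3q$, write $k=a+b+c$ with the parts as equal as possible. Then $a+b=\lceil 2k/3\rceil$ and $c\ge q$. Lemmas 2 and 3 complete the proof of Theorem 3, and of Theorem 1 for $k\ge9$. The case $k=8$ follows because $\theta_8^+=\theta_9^+$.

#### Upper bounds: orders at most 7

Now $p=2$. As $\theta_k^+$ is non-decreasing, induction and absorption let us assume that $F$ has exactly $k$ vertices and no cut vertex.

For $k\le4$ take $\mu=w=3$. A graph on at most three vertices is one flat bag, and the 4-cycle is two. Any other $F$ has a vertex $z$ adjacent to the remaining three. The three edges at $z$ are then the parts of a split bag with $W=\{z\}$.

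For $k=5,6,7$ we use the following parameters. Note that $w/\mu=\theta_k^+$.

| $k$ | $\mu$ | $w$ | $\tau=w-\mu+3$ | cost of a heavy vertex | cost of an edge with a heavy end |
|---|---|---|---|---|---|
| 5 | 3 | 4 | 4 | 1 | 2 |
| 6 | 4 | 6 | 5 | 2 | 3 |
| 7 | 3 | 5 | 5 | 1 | 2 |

A *light tree* is a subtree of $F$ whose internal vertices are light. We always list a tree by multiplying its edges and labels. By Lemma 1, a light tree on at most $\tau$ vertices costs at most $w$. For a connected light set $C$, the set $\Gamma[C]$ is spanned by a light tree in which the vertices of $\Gamma(C)$ are leaves. We find a plan of width $w$ in three cases.

**Case 1: some light vertex $z$ has degree at least $\tau$.** We make $V(F)$ a single split bag.

For $k=5$, let $W$ consist of $z$ and one neighbor, and add one further neighbor to each part. For $k=6$, let $W=\{z\}$, and add $2$, $2$ and $1$ neighbors to the three parts. In both cases each $L_iL_j$ lists a light star on at most $\tau$ vertices.

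For $k=7$, let $W=\{z\}$ and divide the other vertices into three pairs. If $z$ has a non-neighbor $t$, pair it with one of its neighbors $y$. Each $L_iL_j$ then lists a tree on five vertices. This tree is light unless it contains the path $z\,y\,t$ with $y$ heavy. In that case its vertices divide into a path of length 2 and the edge $yt$, so it still has $O(\Delta^{3+2})$ entries.

In the remaining cases, $\Gamma[\{t\}]$ is flat for every light vertex $t$.

**Case 2: some light component $C$ has $|\Gamma[C]|\ge k-1$.** There is a light tree on $\tau$ vertices. Take its vertex set $S$ as a flat bag. Any tree on four or five vertices is the union of two subtrees $X_1,X_2$, each with at most three vertices, that share exactly one vertex $z$. For a component $Z$ of $F-S$ we attach a bag to $S$ as follows.

- If $Z$ is a single light vertex, attach the flat bag $\Gamma[Z]$.
- If $Z$ costs at most $w-\mu$, attach the split bag with parts $X_1$, $X_2$ and $\{z\}\cup Z$. Here $L_3$ is the Kronecker product of $\mathbf 1$ and the list of $Z$. The product $L_1L_2$ lists the light tree, and $L_1L_3$ and $L_2L_3$ have $O(\Delta^\mu\Delta^{w-\mu})$ entries.

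By the table, this covers every $Z$ unless $k=7$ and $F-S$ is an edge with two light ends. If $F$ has a heavy vertex $h$, we avoid that situation by choosing $S$ inside $\Gamma[C]\setminus\{h\}$.

So let $k=7$ and let all vertices be light. Every connected set of five vertices is then flat. If $F$ is a cycle, cover it by paths on five and on four vertices.

Otherwise it suffices to find two non-adjacent vertices whose removal leaves $F$ connected. We argue as in Lovász's proof of Brooks' theorem [21]. Take $v$ of degree at least 3. Its degree is at most 4, so it has a non-neighbor $v'$. If $F-v-v'$ is connected, we are done. If not, $F-v$ has two end blocks. Since $F$ has no cut vertex, each of them contains a neighbor of $v$ that is not a cut vertex of $F-v$. These two neighbors are non-adjacent. Removing them leaves $F-v$ connected, and also $F$, because $v$ has a third neighbor.

**Case 3: every light component $C$ has $|\Gamma[C]|\le k-2$.** Each $\Gamma[C]$ is flat, since $k-2\le\tau$. If $U$ is flat too, these bags form a plan. Otherwise, for $k=5$ or $7$ we have $|U|>w$, and Lemma 3 applies with $(a,b,c)=(2,2,1)$ or $(3,2,2)$.

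There remains $k=6$ with $|U|\ge4$. A perfect matching in which every edge has a heavy end is a split bag with $W=\emptyset$, so assume there is none.

If no two light vertices are adjacent, then $F$ has no perfect matching at all. By Tutte's theorem, removing some set $K$ leaves at least $|K|+2$ odd components. As $F$ has six vertices and no cut vertex, $|K|=2$ and the components are four single vertices, each adjacent to both members of $K$. The four paths of length 2 are flat bags and form a plan.

Otherwise the light vertices form an edge $C=\{z,z'\}$, and $\Gamma(C)$ has exactly two members. Since $F$ has no cut vertex, we may name them $x,x'$ so that $zx$ and $z'x'$ are edges. The last two vertices $t,t'$ are non-adjacent, or we would have the excluded matching. Hence $\Gamma[C]$, $\{x,x',t\}$ and $\{x,x',t'\}$ are flat bags and form a plan. ∎

### 5.3 Proof of Theorem 2

#### Lower bound

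Let $H=C_k$ with $k=2s-1$. Take one type for each arc of $s$ consecutive vertices, with that arc as its support; this arrangement of coordinates follows [17]. Each colored vertex carries $s$ values and has degree $2N$, so $M=\Theta(N^{s+2})$.

Let $\mathcal S$ consist of the subsets of these arcs. A non-empty set cuts the cycle into gaps, and it belongs to $\mathcal S$ exactly when some gap has at least $s$ edges. That gap is unique, and we let $D(S)$ be its interior. Put $D(\emptyset)=V(H)$.

If $S_1\cup S_2\in\mathcal S$, then $D(S_1\cup S_2)$ is contained in each of $D(S_1)$, $D(S_2)$ and $D(S)$, so the triple is safe. Otherwise we claim that there are $u\in S_1\setminus S_2$ and $u'\in S_2\setminus S_1$ such that no support contains $u$, $u'$ and a vertex of $S_1\cap S_2$.

This is clear if $S_1\cap S_2=\emptyset$. If not, number the cycle from $-(s-1)$ to $s-1$ with $0\in S_1\cap S_2$. As sets of integers, $S_1$ and $S_2$ have diameter at most $s-1$, while their union has diameter at least $s$. By symmetry, the least element $u$ of the union lies in $S_1\setminus S_2$ and the greatest element $u'$ lies in $S_2\setminus S_1$. For any $v\in S_1\cap S_2$, the three gaps $v-u$, $u'-v$ and $k-(u'-u)$ are all at most $s-1$. This proves the claim.

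Both $u$ and $u'$ lie in $S$, each lies in $s$ supports, and every type they share is loose. So the weight is at least $2s$. Proposition 1 gives size $\Omega(N^{2s})=\Omega(M^{2s/(s+2)})$, and $2s/(s+2)=2(k+1)/(k+5)$.

#### Upper bound

Let $\mathcal Q$ be the class of simple graphs underlying a connected loopless multigraph with all degrees even and at most nine edges. For $k\le9$, the number of $k$-cycles is a linear combination of homomorphism counts of loopless quotients of $C_k$, and these lie in $\mathcal Q$.

We show by induction on the order that the weighted total count of each $F\in\mathcal Q$ has a formula of size $O(M^{10/7})$. For order at most 5, Section 5.2 gives size $O(M^{4/3})$, even with a root edge. So let $F$ have at least six vertices.

*Separators.* Suppose a set $K$, either a vertex or the two ends of an edge, separates $F$. Some component $C$ of $F-K$ meets at most four edges of the multigraph. At least two of these leave $C$, and all degrees are at least 2, so $|C|\le3$. Thus $C\cup K$ has at most five vertices and can be absorbed.

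Moreover $F-C\in\mathcal Q$. Deleting $C$ removes at least two edges of the multigraph. If this creates odd degrees, they are at the two ends of the edge $K$, and one more copy of that edge repairs them. So induction applies.

*Structure.* Suppose there is no such separator, and let $b$ be the number of vertices of degree at least 3 in $F$. They have degree at least 4 in the multigraph, so $4b+2(|V(F)|-b)\le18$. Hence $b\le9-|V(F)|\le3$.

If $b=0$, then $F$ is a cycle. Otherwise, having no cut vertex, $F$ consists of internally disjoint paths between distinct members of these $b$ vertices, so $b\ge2$. If two of the paths have the same ends, neither is a single edge, since that edge would separate $F$.

If $b=3$, at least two pairs are joined by more than one path. This needs four vertices of degree 2, contradicting $|V(F)|\le6$. So $b=2$, and two vertices $x,y$ are joined by at least three paths, each of length at least 2. If there are exactly three, parity forces all edges of one path to be at least doubled in the multigraph. In either case the limit of nine edges means that all the paths have length 2, except possibly one of length 3.

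To treat the two remaining shapes, put $\Delta=M^{1/7}$ and sum over heavy–light labelings. There are at most $M/\Delta^2=\Delta^5$ heavy vertices. A matrix indexed by two heavy vertices therefore has at most $\Delta^{10}=M^{10/7}$ non-zero entries.

*Cycles.* A path with at most five edges and light interior has at most $M\Delta^3=\Delta^{10}$ label-respecting homomorphisms. So its weights can be multiplied from left to right within the bound.

If at most one vertex is labeled heavy, cut the cycle into two such paths, multiply their matrices entry-wise, and sum. Otherwise cut the cycle at all its heavy vertices. Each segment is a concatenation of at most two such paths, and its matrix is indexed by two heavy vertices. The same holds for all products of consecutive segment matrices, and a trace gives the count.

*Parallel paths.* Each path of length 2 gives a matrix indexed by $(x,y)$ with at most $M$ non-zero entries. Let $T$ be their entry-wise product. If there is no other path, sum $T$. Otherwise let $x\,u\,v\,y$ be the path of length 3, and label only these four vertices.

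If $x$ and $v$ are both heavy, sum out $u$ and $y$ separately. This gives two matrices indexed by the heavy pair $(x,v)$, which we multiply entry-wise and sum. The case where $u$ and $y$ are both heavy is symmetric.

Otherwise each of $\{x,v\}$ and $\{u,y\}$ contains a light vertex. If $u$ and $v$ are both light, start from the weight of $uv$; if not, start from $T$. The two missing vertices can then be added one at a time, each as a neighbor of a light vertex already present. The resulting array has at most $M\Delta^2\le\Delta^{10}$ non-zero entries. Multiplying in the remaining factor and summing gives the count. ∎
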